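\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Sw}{\mathsf S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Network Closure and the Information Lost\\ in Strategic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much information strategic agents can transmit in a network that is not a union of cliques. We study the one-round Gaussian communication game of Pin (2026), with degrees of a common order \(d\) and signal precisions of order \(1/d\) relative to the prior. The answer depends on the network's openness \(\omega\), which in a large-degree regular network is essentially one minus the clustering coefficient. Every equilibrium, however nonlinear or mixed, loses a share of information of at least \(c\omega-Cd^{-1/4}\). Conversely, as \(d\) grows, some exact equilibrium loses at most \(C\omega^{1/3}+o(1)\), and at most a multiple of \(\omega\) plus \(o(1)\) when openness is evenly spread across agents. The constants do not depend on population size or on \(d\). Within this class, equilibrium communication can become almost fully informative if and only if the network becomes a union of cliques up to a vanishing fraction of its links.
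\end{abstract}

\section{Introduction}

How closed must a group be for its members to learn what their contacts know? \citet{pin} studies agents who exchange unverifiable reports about a common state and then try to match both the state and their neighbors' actions. He proves that disjoint cliques sustain truthful reporting, shows by example that a three-agent line need not, and proposes that exclusive clubs are a response to the possibility of lying.

To assess this proposal, one needs to know what happens outside cliques. The failure of exact truth-telling says little about this. An open network might have another equilibrium that conveys almost everything, especially when each report is one of hundreds. In that case incentives would give no reason to form clubs. At the other extreme, a few outside links might destroy most communication, and the theory would apply only to perfectly sealed groups. Pin's core theorem does not separate these possibilities. Its proof evaluates deviations as if all reports were truthful, so it applies equally to verifiable signals.

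We rule out both possibilities for economies in which degrees have a common order \(d\) and precisions have order \(1/d\). Under this scaling a neighborhood holds a useful but imperfect amount of information, however large \(d\) is. The relevant statistic is \emph{openness}, the extent to which linked agents have different contacts.

Our first result is a lower bound that covers the entire equilibrium set. Up to an error that vanishes with \(d\), the share of information lost is at least proportional to openness. Senders may randomize, use any message rule, and speak differently to each neighbor. Making each sender's influence small therefore does not restore informative communication.

Our second result is a construction. For large \(d\), every network with little openness has an exact equilibrium with little loss. When no agent's openness greatly exceeds the average, the two bounds match: \emph{the least attainable loss is of the order of openness}, up to a vanishing error. Together the results show that approximate clubs are necessary and sufficient for approximately full transmission. A ring lattice with clustering close to \(3/4\) loses a share of its information that is bounded away from zero in every equilibrium.

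The closest literature concerns cheap talk in networks. \citet{hk} and \citet{ggs} characterize who tells the truth to whom when signals are binary and preferences are biased. Two recent papers obtain coarse communication from network position with independent types. \citet{bgks} derive partition conditions for the complete network and the three-player star. \citet{munif} show that a broadcast game on an arbitrary graph separates into scalar games, each with its own exaggeration factor. In our setting signals are correlated, messages are private, and actions depend on beliefs of all orders, so the senders' problems remain coupled. We know of no earlier bound relating the loss in all equilibria to clustering.

A second literature concerns closure. \citet{coleman} argues that it sustains trust, and \citet{lp} show that clustering removes noise in the interpretation of opinions. \citet{hrt} characterize the networks that permit almost efficient local coordination. Their condition is amenability, and their obstruction applies to non-equilibrium play as well. Ours comes entirely from incentives.

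Finally, we use several established ideas. Exaggeration caused by a coordination motive appears in \citet{adm}, discipline by multiple audiences in \citet{fg}, and strategic reporting by many senders in \citet{ms}. Our partitions are perturbed \citet{lloyd} quantizers, built by the forward recursion of \citet{cs}. \citet{spector} and \citet{dilme} study fine partitions for one sender with a small bias. The representation of actions by iterated expectations follows \citet{gm}.

Section 2 sets out the model. Section 3 gives the lower bound. Section 4 gives the construction and the characterization, and Section 5 discusses their limits. Proofs are in Appendix A.

\section{Model}

We use the continuation game of \citet{pin}, with the prior precision normalized to one. Agents \(N=\{1,\dots,n\}\) are joined by an undirected network \(g\). Agent \(i\) has neighbors \(N_i\), closed neighborhood \(\bar N_i=N_i\cup\{i\}\), and degree \(d_i\). Linking costs are sunk and are omitted. Play has three stages.

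\begin{enumerate}
\item \textbf{Information.} The state is \(\theta\sim\mathcal N(0,1)\). Agent \(i\) observes \(x_i=\theta+\eta_i\), with independent errors \(\eta_i\sim\mathcal N(0,\tau_i^{-1})\).
\item \textbf{Communication.} Simultaneously, each \(i\) sends a private message \(m_{ij}\in\mathbb R\) to each \(j\in N_i\). She may privately randomize over message vectors.
\item \textbf{Actions.} Knowing her signal and the messages she sent and received, \(i\) chooses \(a_i\in\mathbb R\). For a given \(\gamma>0\), her payoff is
\[
-(a_i-\theta)^2-\frac{\gamma}{d_i}\sum_{j\in N_i}(a_i-a_j)^2 .
\]
\end{enumerate}
An equilibrium is a Perfect Bayesian equilibrium with square-integrable actions.

\begin{definition}[Scale]
Fix \(\kappa\ge1\). An economy \((g,\tau)\) has scale \(d\in\{1,2,\dots\}\) if, for all \(i\),
\[
d/\kappa\le d_i\le\kappa d
\qquad\text{and}\qquad
1/(\kappa d)\le\tau_i\le\kappa/d .
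\]
\end{definition}

The parameters \(\gamma\) and \(\kappa\) are arbitrary and fixed throughout. Positive constants \(c,C\) depend only on them and may change from line to line. Constants \(c_d,C_d\) may also depend on \(d\). None depends on \(n\).

\begin{definition}[Information loss]
The loss from \(i\) to \(j\), the loss of sender \(i\), and the overall loss are
\[
\lambda_{ij}=\frac{\E\Var(x_i\mid m_{ij})}{\Var(x_i)},\qquad
\lambda_i=\frac1{d_i}\sum_{j\in N_i}\lambda_{ij},\qquad
\lambda=\frac1n\sum_i\lambda_i .
\]
The infimum of \(\lambda\) over all equilibria is denoted by \(\lambda^*\).
\end{definition}

Truth-telling has \(\lambda=0\), and babbling has \(\lambda=1\).

\begin{definition}[Openness]
Let \(D_{ij}=|\bar N_i\triangle\bar N_j|\). The openness of agent \(i\) and of the network are
\[
\omega_i=\frac1{d_i}\sum_{j\in N_i}\frac{D_{ij}}{d_i+d_j},\qquad
\omega=\frac1n\sum_i\omega_i .
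\]
\end{definition}

We have \(\omega_i=0\) exactly when the component of \(i\) is a clique. Hence \(\omega=0\) exactly when \(g\) is a \emph{clique partition}, that is, a disjoint union of cliques. In a \(d\)-regular network with \(d\ge2\),
\[
\omega=(1-1/d)(1-\text{clustering coefficient}).
\]

\section{Continuation Equilibria and Information Loss}

\subsection{Loss and posterior precision}

At large scale, \(\lambda_{ij}\) is the fraction of the sender's precision that fails to reach the receiver, whatever form the messages take.

\begin{proposition}[Posterior variance]\label{prop:var}
In an economy of scale \(d\), under any message profile, the expected posterior variance of \(\theta\) for agent \(j\) is within \(Cd^{-1/2}\) of
\[
\Big(1+\tau_j+\sum_{i\in N_j}(1-\lambda_{ij})\tau_i\Big)^{-1}.
\]
\end{proposition}

\subsection{A bound for every equilibrium}

\begin{theorem}[The cost of openness]\label{thm:lower}
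Every equilibrium of an economy of scale \(d\) satisfies
\[
\text{(i)}\quad\lambda\ge c\,\omega-Cd^{-1/4},
\qquad\qquad
\text{(ii)}\quad\lambda\ge c_d\,\omega .
\]
\end{theorem}

Part (i) is the main bound, and part (ii) covers bounded degrees. Any single economy without isolated agents has a scale for some \(\kappa\). So unless it is a clique partition, all its equilibria are bounded away from full revelation.

The source of the loss is an open triad. Suppose that \(j\) is linked to \(i\) and \(k\), who are not linked. Because \(j\) coordinates with \(k\), who has not heard \(i\)'s news, she responds to that news less than \(i\) would like. Agent \(i\) then wants to exaggerate.

The difficulty is that this motive is worth only order \(1/d\) to the sender. In a nonlinear equilibrium, her report also changes the receiver's confidence, the receiver's response to other reports, and beliefs about other agents' beliefs. These effects can have the same order. We compute all of them and show that their contribution to the gain from exaggeration is bounded by the information already being lost. Two deviations then give the linear rate. One exaggerates by a different amount to each neighbor, and the other exaggerates equally to all.

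\section{Approximate Information Clubs}

\begin{theorem}[Informative equilibria]\label{thm:upper}
(i) For every \(\eta>0\) there is \(d_0=d_0(\eta,\gamma,\kappa)\) such that every economy of scale \(d\ge d_0\) has an equilibrium with
\[
\lambda\le C\min\Big\{\omega^{1/3},\ \max_i\omega_i\Big\}+\eta .
\]
(ii) Every economy of scale \(d\) has an equilibrium with \(\lambda\le C_d\,\omega\).
\end{theorem}

The equilibrium in (i) groups most agents into clubs whose members have nearly the same contacts. Members babble to outsiders. Except on a set of signals of small probability, a member tells all her club neighbors which cell of a fine partition contains her signal. Each listener creates a slightly different conflict of interest, but the sender does not tailor her reports. She takes a single action, and inconsistent reports would pull her neighbors apart.

If \(\max_i\omega_i\) is at most a fixed multiple of \(\omega\), the two theorems give
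\[
c\,\omega-o(1)\ \le\ \lambda^*\ \le\ C\omega+o(1)\qquad(d\to\infty),
\]
where \(C\) now also depends on that multiple. For example, place agents in a rectangular array and link those who share a row or a column. If a fraction \(q\le1/2\) of each agent's links lie in her column, then \(\omega_i=2q(1-q)\) for all \(i\). The least loss is of order \(q\) at large scale.

\begin{theorem}[Characterization]\label{thm:char}
Consider any sequence of economies with common \(\gamma\) and \(\kappa\), each with its own scale. The following are equivalent:
\begin{enumerate}
\item[(a)] \(\lambda^*\to0\);
\item[(b)] \(\omega\to0\);
\item[(c)] the networks can be turned into clique partitions by adding and deleting \(o(|g|)\) links.
\end{enumerate}
\end{theorem}

\subsection{Informational efficiency}

The results isolate the role of incentives. Consider \(d\)-regular networks on the same agents, with \(\tau_i=S/d\) for a fixed \(S\in[1/\kappa,\kappa]\). They all have the same linking costs. If signals were observed directly along links, they would also all give the same posterior variance, which tends to \(1/(1+S)\). A designer who cares about the accuracy of beliefs would be indifferent among them.

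With strategic reporting, clique partitions still attain this variance. By Proposition~\ref{prop:var} and Theorem~\ref{thm:lower}, the average posterior variance in any equilibrium of any of these networks is at least
\[
\frac1{1+S}+c\,\omega-Cd^{-1/4}.
\]
The same designer must now choose approximate clubs, and the only reason is that agents can lie.

\section{Conclusion}

When degrees are comparable and each neighborhood is moderately informed, the information that strategic agents can share is governed by closure. Nearly closed groups can share nearly everything, and no equilibrium on another architecture does so.

The analysis has limits. The scale assumption excludes hubs of unbounded relative degree and neighborhoods of unbounded total precision. The bounds need not match when openness is concentrated on a few agents, and we do not know whether the linear upper bound holds then. We allow one round of messages, so nothing is relayed. Finally, the results measure information. They do not rank networks by total payoffs, which also include miscoordination.

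\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proofs}

Let \(\rho=\gamma/(1+\gamma)\). For a family \((y_l)\), let \(\bar y_j\) be its average over \(l\in N_j\). Norms without a subscript are \(L^2\) norms. Given a message profile, let \(I_j\) be \(j\)'s information at the action stage, \(\E_j=\E[\,\cdot\mid I_j]\), and \(\mu_j=\E_j\theta\). Actions are optimal if and only if
\[
\E_jR_j=0,\qquad\text{where } R_j=(1-\rho)\theta+\rho\bar a_j-a_j .
\]
For a function of a walk \(\pi=(j_0,\dots,j_r)\), let \(\Sw_j[\,\cdot\,]\) be the sum over \(r\ge0\) of \(\rho^r\) times its expectation under the simple random walk of length \(r\) from \(j_0=j\). Write \(\E_\pi=\E_{j_0}\cdots\E_{j_r}\). By contraction, each message profile induces unique square-integrable actions,
\begin{equation}\label{eq:walk}
a_j=(1-\rho)\Sw_j[\E_\pi\theta].
\end{equation}
In particular, \(\E a_j=0\) and \(\|a_j\|_p\le\|\theta\|_p\). Reversibility of the walk gives
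\begin{equation}\label{eq:stat}
\sum_j\Pr(j_r=l\mid j_0=j)\le\kappa^2\qquad\text{for all }l,r.
\end{equation}
Define
\[
U_j=\E[\theta(\theta-a_j)],\qquad \nu_j=\E[\theta R_j]=U_j-\rho\bar U_j .
\]
Starred versions of these quantities refer to truthful messages, whether or not they form an equilibrium. Put \(\delta_j=a_j-a_j^*\).

\subsection*{Comparison with truthful communication}

\begin{lemma}\label{lem:bench}
For every message profile:
\begin{enumerate}
\item[(a)] \(c\le U_j\le2\);
\item[(b)] \(a_j^*=\sum_{k\in\bar N_j}b^*_{jk}x_k\) with \(c\tau_k\le b^*_{jk}\le C\tau_k\), and \(\nu_j^*\ge c\);
\item[(c)] \(\sum_j\|\delta_j\|^2\le Cn\lambda\);
\item[(d)] \(\sum_{ij\in g}\|a_i^*-a_j^*\|^2\le Cnd\,\omega\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(u_j^*=(1+\sum_{k\in\bar N_j}\tau_k)^{-1}\ge c\). By \eqref{eq:walk}, \(\|a_j\|^2\le\max_k\|\mu_k\|^2\le1-\min_ku_k^*\). This gives (a).

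Under truthful messages, \(\E_j\) fixes the signals that \(j\) observes. It maps \(\theta\) and every other signal to \(u_j^*\sum_{k\in\bar N_j}\tau_kx_k\). Hence \(\E_\pi\theta\) has nonnegative weights with sum at most one, and its weight on \(x_k\) is at most \((r+1)\tau_k\). The bounds on \(b_{jk}^*\) follow from \eqref{eq:walk}. Also, \(\nu_j^*=\E[(\theta-\mu_j^*)((1-\rho)\theta+\rho\bar a_j^*)]\ge(1-\rho)u_j^*\).

For (c), let \(Y_k=b^*_{jk}(x_k-\E[x_k\mid m_{kj}])\) for \(k\in N_j\), so that \(\|Y_k\|^2\le C\tau_k\lambda_{kj}\). These variables are independent given \(\theta\). The maximal correlation of a Gaussian pair equals its absolute correlation, so \(\|\E[Y_k\mid\theta]\|\le\sqrt{\tau_k}\|Y_k\|\). Therefore
\[
\|a_j^*-\E_ja_j^*\|^2\le\Big\|\sum_{k\in N_j}Y_k\Big\|^2\le C\sum_{k\in N_j}\tau_k\lambda_{kj}.
\]
Since \(I_j\) is a garbling of the signals in \(\bar N_j\), we have \(\delta_j=(\E_ja_j^*-a_j^*)+\rho\E_j\bar\delta_j\). Iterate this identity, and apply Jensen's inequality and \eqref{eq:stat}.

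For (d), the first-order conditions show that, under truthful information, \(a^*\) minimizes
\[
\sum_id_i\|a_i-\theta\|^2+\gamma\sum_{ij\in g}\|a_i-a_j\|^2 .
\]
The profile \(\mu^*\) minimizes the first sum, so the second sum is no larger at \(a^*\) than at \(\mu^*\). Comparing \(\mu_i^*\) and \(\mu_j^*\) with the posterior mean given the signals in \(\bar N_i\cap\bar N_j\) yields \(\|\mu_i^*-\mu_j^*\|^2\le CD_{ij}/d\).
\end{proof}

\subsection*{Beliefs at large scale}

Put \(\eps=d^{-1/2}\), \(\eps_k=\sqrt{\tau_k}\) and \(z_k=\eps_kx_k\). A random variable is \(O(\eps^q)\) if, for each \(p<\infty\), its \(L^p\) norm is at most \(C_p\eps^q\) for all large \(d\), uniformly over economies and message profiles.

Call \((z_k,m_k)\) the \emph{block} of agent \(k\). Let \(Q\) be its law when \(z_k\) is standard normal and the message rule is unchanged. Given \(\theta\), the blocks are independent, with densities
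\[
L_k=\exp(\eps_k\theta z_k-\tau_k\theta^2/2)
=1+\eps_k\theta z_k+\tfrac12\tau_k\theta^2(z_k^2-1)+O(\eps^3)
\]
relative to \(Q\). Since \(L_k^{\pm1}=O(1)\), H\"older's inequality shows that inserting or removing one factor \(L_k\) in the underlying measure does not change the meaning of \(O(\cdot)\).

Let \(\Pi_{kj}\) be conditional expectation under \(Q\) given the part of block \(k\) that \(j\) sees. It is the identity if \(j=k\) and the mean if \(j\notin\bar N_k\). Norms and inner products of functions of one block are taken under \(Q\). Set
\[
h_{kj}=\Pi_{kj}z_k,\qquad u_j=\Big(1+\sum_k\tau_k\|h_{kj}\|^2\Big)^{-1}.
\]
Using the best predictor of \(z_k\) under each law as a predictor under the other gives
\begin{equation}\label{eq:lamQ}
\|z_k-h_{kj}\|^2=\lambda_{kj}+O(\eps)\qquad(j\in N_k).
\end{equation}
Call \(A=b\theta+\sum_k\eps_kF_k\) \emph{additive} if each \(F_k=O(1)\) is a \(Q\)-centered function of block \(k\), at most \(Cd\) of them are nonzero, and \(b\) is bounded. Define
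\[
|A|_\circ^2=\Big(b+\sum_k\tau_k\langle F_k,z_k\rangle\Big)^2+\sum_k\tau_k\|F_k\|^2 .
\]
Computing the mean and variance given \(\theta\) shows that \(\|A\|^2=|A|_\circ^2+O(\eps)\).

The next lemma is a local asymptotic normality estimate that extends to beliefs of all orders.

\begin{lemma}\label{lem:gauss}
For every message profile,
\begin{gather*}
\mu_j=u_j\sum_k\eps_kh_{kj}+O(\eps),\qquad \Var(\theta\mid I_j)=u_j+O(\eps),\\
\E_j[\theta R_j]=\nu_j+O(\eps),\qquad \E_j[\theta^2R_j]=2\nu_j\mu_j+O(\eps).
\end{gather*}
This remains true if one \(\eps_k\) is set to zero, so that \(z_k\) is pure noise.
\end{lemma}

\begin{proof}
Bayes' rule for one block gives
\[
\E[F_k\mid\theta,I_j]=\frac{\Pi_{kj}(L_kF_k)}{\Pi_{kj}L_k}
=\Pi_{kj}F_k+\eps_k\theta\,\Pi_{kj}[F_k(z_k-h_{kj})]+O(\eps^2),
\]
where the denominator is controlled by \(1/\Pi_{kj}L_k\le\Pi_{kj}(1/L_k)\). By the Marcinkiewicz--Zygmund inequality, applied given \(\theta\),
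\[
\sum_k\tau_k\Pi_{kj}[F_k(z_k-h_{kj})]=\sum_k\tau_k\langle F_k,z_k-h_{kj}\rangle+O(\eps).
\]
For additive \(A\), define
\[
\nu(A)=u_j\Big(b+\sum_k\tau_k\langle F_k,z_k-h_{kj}\rangle\Big),\qquad
\hat A=\sum_k\eps_k\big(\Pi_{kj}F_k+\nu(A)h_{kj}\big).
\]
Let \(V\) be the derivative of \(j\)'s log posterior density, evaluated at \(\theta\). The estimates above with \(F_k=z_k\) give
\[
V=-\theta+\sum_{k\in\bar N_j}\big(\eps_k\E[z_k\mid\theta,I_j]-\tau_k\theta\big)
=\sum_k\eps_kh_{kj}-\theta/u_j+O(\eps).
\]
For general \(A\) they give \(\E[A\mid\theta,I_j]=\hat A-\nu(A)V+O(\eps)\). Integration by parts yields \(\E_jV=0\), \(\E_j[\theta V]=-1\) and \(\E_j[\theta^2V]=-2\mu_j\). Hence, up to \(O(\eps)\),
\begin{equation}\label{eq:three}
\E_jA=\hat A,\qquad \E_j[\theta(A-\E_jA)]=\nu(A),\qquad \E_j[\theta^2(A-\E_jA)]=2\nu(A)\mu_j .
\end{equation}
The choice \(A=\theta\) proves the first two claims.

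For \(A-\hat A\), the first bracket in the definition of \(|\cdot|_\circ\) equals \(\nu(A)\). It follows that \(A-\hat A\) and \(\hat A\) are orthogonal for this quadratic form. Thus \(|\hat A|_\circ\le|A|_\circ\) and \(|\nu(A)|\le|A|_\circ\). Start from \(|\theta|_\circ=1\) and iterate along a walk. We find that \(\E_\pi\theta\) is within \(O((r+1)^2\eps)\) of an additive variable supported on \(\bar N_{j_0}\), with \(\|F_k\|_p\le(r+1)\|z_k\|_p\).

These bounds are summable against \(\rho^r\). By \eqref{eq:walk}, the last two identities in \eqref{eq:three} therefore hold for \(A=(1-\rho)\theta+\rho\bar a_j\), with some constant in place of \(\nu(A)\). Here \(A-\E_jA=R_j\), and taking expectations identifies the constant as \(\nu_j+O(\eps)\).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:var}}

\begin{proof}
Combine Lemma~\ref{lem:gauss} with \eqref{eq:lamQ}. Bounded \(d\) is covered by enlarging \(C\).
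\end{proof}

\subsection*{The sender's problem}

Fix a message profile, its induced actions, and a sender \(i\). Drop the index \(i\) from \(z_i,m_{ij},L_i,\Pi_{ij},h_{ij}\). Write \(\Pi_\pi=\Pi_{j_0}\cdots\Pi_{j_r}\), and let \(\avg_j\) be the average over \(j\in N_i\).

Let \(X\) collect \(\theta\) and the other agents' blocks, and let \(\E_X\) integrate over the marginal law of \(X\). Let \(P^0\) be the law under which \((z,m)\sim Q\) is independent of \(X\). The true law has density \(L\) relative to \(P^0\). A superscript \(0\) marks expectations and induced actions under \(P^0\). The actions \(a_j^0\) depend only on \(X\).

Each neighbor's actual action is a function of \((m_j,X)\). Define
\[
\mathcal L(z,m)=\min_{a_i}\E_X\Big[L\big\{(1-\rho)(a_i-\theta)^2+\rho\avg_j(a_i-a_j)^2\big\}\Big],
\]
where \(a_i\) ranges over functions of the messages that \(i\) receives. Type \(z\) chooses \(m\) to minimize \(\mathcal L(z,m)\).

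Call a law for \((z,m)\) \emph{admissible}, with bound \(H\), if \(z\) is either standard normal or a constant in \([-H,H]\), and each \(m_j\) has density at most \(H\) relative to its law under \(Q\).

\begin{lemma}\label{lem:sender}
There are numbers \(A_\pi,B_\pi\), bounded in absolute value by \(C\), such that the following holds. Define
\begin{gather*}
f_j=\Sw_j[\nu_{j_r}\Pi_\pi z],\qquad
W_j=\Pi_j[(z-h_j)(\rho\bar f_j+\nu_jz)],\\
G_j=\Sw_j[A_\pi\Pi_\pi z+B_\pi\Pi_\pi W_{j_r}],\qquad
\Lambda_j(z,y,m_j)=\big(y+U_jz-f_j(m_j)\big)^2+G_j(m_j),\\
\Lambda(z,m)=\min_y\big\{(1-\rho)y^2+\rho\avg_j\Lambda_j(z,y,m_j)\big\}.
\end{gather*}
The minimizer is \(y=\rho\avg_j(f_j-U_jz)\). With error constants that also depend on \(H\):
\begin{enumerate}
\item[(a)] There is a function \(\mathcal L_0\) such that, under every admissible law,
\[
\mathcal L(z,m)=\mathcal L_0(z)+\tau_i\{\Lambda(z,m)+O(\eps)\}.
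\]
\item[(b)] Suppose \(m\) is optimal for \(z\), and the point masses at \((z,m)\) and \((z,m_j',m_{-j})\) are admissible. Then, at the minimizer \(y\) for \((z,m)\),
\[
\Lambda_j(z,y,m_j)\le\Lambda_j(z,y,m'_j)+O(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(R^q_j=\rho\bar a^q_j-a^q_j\) for \(q=1,2\). Define \(I_j\)-measurable \(a_j^1,a_j^2\), for all agents \(j\), by
\[
\E^0_j[R^1_j+\theta zR_j^0]=0,\qquad
\E^0_j\big[R^2_j+\theta zR^1_j+\tfrac12\theta^2(z^2-1)R_j^0\big]=0 .
\]
Each system is a contraction in the norm \(\max_j\|\cdot\|_p\), so its solution is \(O(1)\). The true first-order conditions are \(\E_j^0[LR_j]/\E_j^0L=0\). The profile \(a^0+\eps_ia^1+\tau_ia^2\) satisfies them up to \(O(\eps^3)\). By contraction under the true law,
\[
a_j=a_j^0+\eps_ia_j^1+\tau_ia_j^2+O(\eps^3).
\]
In particular, \(U^0_j=U_j+O(\eps)\) and \(\nu^0_j=\nu_j+O(\eps)\).

Lemma~\ref{lem:gauss}, applied under \(P^0\), shows that \(\chi_j=(\E^0_j[\theta R^0_j]-\nu_j)/\eps_i\) is \(O(1)\). Conditional expectations under \(P^0\) factor across \(X\) and the sender's block. Hence
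\[
a^1_j=f_j+\eps_i\Sw_j[(\E^0_\pi\chi_{j_r})\,\Pi_\pi z].
\]
Since \(f_j=\Pi_j(\rho\bar f_j+\nu_jz)\), the forcing term in the system for \(a^2\) is
\[
\mu_j^0\,\Pi_j\big[z(\rho\bar f_j-f_j)+\nu_j(z^2-1)\big]+O(\eps)=\mu^0_j(W_j-\nu_j)+O(\eps).
\]
It follows that \(a_j=a_j^0+\eps_if_j+\tau_iT_j+O(\eps^3)\), where
\[
T_j=\Sw_j\big[(\E^0_\pi\chi_{j_r})\Pi_\pi z+(\E^0_\pi\theta)(\Pi_\pi W_{j_r}-\nu_{j_r})\big].
\]
For \(j\in N_i\), every term, including the remainder, depends only on \((m_j,X)\). The expansion therefore holds under every admissible law. Under such a law, the sender's first-order condition gives
\[
a_i=a_i^0+\eps_i(\rho\bar f_i+\nu_iz)+\tau_iT=a_i^0+\eps_i(y+U_iz)+\tau_iT,
\]
for some \(T=O(1)\) that is known to her when she acts.

We have \(\E_X[a_i^0-a_j^0]=0\), and so \(\E_X[L(a_i^0-a_j^0)]=\eps_iz(U_j-U_i)+O(\eps^2)\). For walks starting at \(j\), set
\begin{equation}\label{eq:AB}
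A_\pi=-2\E^0[(a_i^0-a_j^0)\E^0_\pi\chi_{j_r}],\qquad
B_\pi=-2\E^0[(a_i^0-a_j^0)\E^0_\pi\theta].
\end{equation}
Expanding the square shows that, up to a function of \(z\) alone,
\[
\E_X[L(a_i-a_j)^2]=\tau_i\big\{\Lambda_j(z,y,m_j)+2\E_X[(a_i^0-a_j^0)T]+O(\eps)\big\}.
\]
The same formula holds with \(m_j\) replaced by \(m_j'\) and the sender's action held fixed. This is a feasible deviation that affects no other term of her payoff, which proves (b).

The accuracy term has the same expansion, with \(\theta\) in place of \(a_j^0\) and \(y^2\) in place of \(\Lambda_j\). In the weighted sum, the terms containing \(T\) add up to \(-2\E_X[R_i^0T]=0\). This proves (a).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (i)]
We may assume that \(d\) is large. Fix an equilibrium and a sender \(i\).

\emph{Step 1: the linear part of the response.} Define
\[
b_j=\Sw_j[\nu_{j_r}\mathbf 1\{\pi\subseteq\bar N_i\}],\qquad
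\zeta_j=f_j-b_jz,\qquad e_j=U_j-b_j,\qquad \beta_j=e_j-e_i .
\]
Then \(e_j=\rho\bar e_j\) on \(\bar N_i\), and \(e_j=U_j\ge c\) elsewhere. Hence \(e\ge0\), and
\begin{equation}\label{eq:bias}
\avg_j\beta_j=(1-\rho)\bar e_i\ge c\,\avg_j|N_j\setminus\bar N_i|/d .
\end{equation}

\emph{Step 2: the nonlinear part.} Put \(\ell_j=\|z-h_j\|\) for \(j\in N_i\), and \(\ell_j=0\) otherwise. Put \(\ell_\pi=\sum_{q=0}^r\ell_{j_q}\) and \(H_j=\Sw_j[\ell_\pi^2]\). By \eqref{eq:stat} and \eqref{eq:lamQ},
\begin{equation}\label{eq:H}
\sum_{j\in N}H_j\le Cd(\lambda_i+\eps).
\end{equation}
If \(\pi\) leaves \(\bar N_i\), then \(\Pi_\pi\) maps each function to its mean. If \(\pi\subseteq\bar N_i\), then for every Lipschitz \(\psi\),
\begin{equation}\label{eq:proj}
\|\Pi_\pi z-z\|\le\ell_\pi,\qquad
|\langle\psi(z),\Pi_\pi z-z\rangle|\le\operatorname{Lip}(\psi)\,\ell_\pi^2 .
\end{equation}
The first bound follows by telescoping. For the second, write
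\[
\langle\psi,z-\Pi_\pi z\rangle=\sum_{q=0}^r
\big\langle(1-\Pi_{j_q})\Pi_{j_{q-1}}\cdots\Pi_{j_0}\psi,\ (1-\Pi_{j_q})z\big\rangle .
\]
For \(j\in\bar N_i\) we have \(\|(1-\Pi_j)\psi\|\le\|\psi(z)-\psi(h_j)\|\le\operatorname{Lip}(\psi)\ell_j\). Telescoping again bounds the norm of each left factor by \(\operatorname{Lip}(\psi)\ell_\pi\), which proves \eqref{eq:proj}. Consequently, for \(j\in\bar N_i\),
\begin{equation}\label{eq:small}
\|\zeta_j\|^2\le CH_j,\qquad
|\langle\psi(z),\zeta_j\rangle|\le C\operatorname{Lip}(\psi)H_j,\qquad
\|W_j\|_1\le CH_j .
\end{equation}
The last bound uses \(W_j=\Pi_j[b_j(z-h_j)^2+\rho(z-h_j)\bar\zeta_j]\) and \(H_j\ge\ell_j^2+\rho\bar H_j\).

\emph{Step 3: two deviations.} Fix a smooth, odd, compactly supported \(\phi\) with \(\E_Q[z\phi(z)]=1\). Let the sender give neighbor \(j\) a message drawn as if her signal were \(z_j'=z+s_j\phi(z)\), with \(|s_j|\) small. If all the \(s_j\) are equal, she uses a single draw of the whole vector. Let \(\varrho_j\) be the density of \(z_j'\) relative to the standard normal. The function \(\varrho_j-1\) vanishes outside a fixed compact set, and its supremum and Lipschitz constant are at most \(C|s_j|\). The deviation is therefore admissible.

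Give weight \(\rho/d_i\) to each neighbor and weight \(1-\rho\) to an extra index with value zero. Then \(\Lambda\) equals \(\rho\avg_jG_j\) plus the weighted variance of the numbers
\[
U_jz-f_j(m_j')=e_jz-s_jb_j\phi(z)-\zeta_j(z_j',m_j').
\]
The weighted mean of \(e\) is \(\rho\bar e_i=e_i\). So the terms without \(\zeta\) or \(G\) change \(\E\Lambda\) by
\[
-2\rho\avg_j(s_jb_j\beta_j)+O(\avg_js_j^2).
\]
There are three other kinds of terms.
\begin{itemize}
\item The terms linear in \(\zeta_j\) become \(\langle\psi,\zeta_j\rangle\), with \(\operatorname{Lip}(\psi)\le C\), after the change of variable \(z\mapsto z_j'\). If all \(s_j=s\), then \(\psi\) differs from its value at \(s=0\) by a function with Lipschitz constant at most \(C|s|\).
\item The weighted variance of \(\zeta\) has expectation at most \(C\avg_jH_j\). If all \(s_j=s\), its expectation changes only through the density, and hence by at most \(C|s|\avg_jH_j\).
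\item In \(G_j\), walks that leave \(\bar N_i\) contribute constants. For the other walks, use \(\E z_j'=0\), \eqref{eq:proj} with \(\psi=\varrho_j-1\), and the bound on \(\|W_{j_r}\|_1\). The change in \(\E G_j\) is at most \(C|s_j|\Sw_j[H_{j_r}]\).
\end{itemize}
By \eqref{eq:stat}, \eqref{eq:H} and \eqref{eq:small}, these terms change \(\E\Lambda\) by at most \(C(\lambda_i+\eps)\) in general, and by at most \(C|s|(\lambda_i+\eps)\) for a common \(s\). Lemma~\ref{lem:sender}(a) and the equilibrium condition now give
\[
\avg_j(s_jb_j\beta_j)\le C(\avg_js_j^2+\lambda_i+\eps),\qquad
s\avg_j(b_j\beta_j)\le C(s^2+s\lambda_i+\eps)\quad(s>0).
\]
In the first inequality, take \(s_j\) to be a small constant multiple of \(b_j\beta_j\). In the second, take \(s=\sqrt\eps\). We obtain
\begin{equation}\label{eq:tests}
\avg_j(b_j\beta_j)^2\le C(\lambda_i+\eps),\qquad
\avg_j(b_j\beta_j)\le C(\lambda_i+\sqrt\eps).
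\end{equation}

\emph{Step 4: averaging over senders.} Let \(\mathsf A\) denote the average over \(i\) and then over \(j\in N_i\). For every sender \(i\) and every \(j\in\bar N_i\), Lemma~\ref{lem:bench}(b) gives
\[
b_j\ge c-\Sw_j\big[|\nu_{j_r}-\nu^*_{j_r}|\big].
\]
Since \(|\nu_l-\nu_l^*|\le\|\delta_l\|+\|\bar\delta_l\|\), the subtracted term has mean square at most \(C\lambda\) over agents \(j\), by Lemma~\ref{lem:bench}(c) and \eqref{eq:stat}. Thus \(b_j\ge c/2\) unless \(j\) belongs to a set of at most \(Cn\lambda\) agents, which does not depend on \(i\). All \(b_j\) and \(\beta_j\) are bounded. Hence \eqref{eq:tests} and \eqref{eq:bias} give
\[
\mathsf A[\beta_j^2]\le C(\lambda+\eps),\qquad \mathsf A[b_i\beta_j]\ge c\omega-C\lambda .
\]
Also \(|U_j-U_i|\le\|a_i-a_j\|\), so \(\mathsf A[(U_j-U_i)^2]\le C(\omega+\lambda)\) by Lemma~\ref{lem:bench}(c) and (d). Multiply the identity \(b_i=b_j+\beta_j-(U_j-U_i)\) by \(\beta_j\) and average. Using \eqref{eq:tests} and the Cauchy--Schwarz inequality,
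\[
c\omega\le C(\lambda+\sqrt\eps)+C\sqrt{(\omega+\lambda)(\lambda+\eps)} .
\]
This implies \(\omega\le C(\lambda+\sqrt\eps)\), which is (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Call \(i\) \emph{exposed} if some agent is at distance exactly two from her. For exposed \(i\), put \(e_j=\E[(\theta-a_j^*)x_i]\). Again \(e_j=\rho\bar e_j\) on \(\bar N_i\), and \(e_j=U_j^*\ge c\) elsewhere. As in \eqref{eq:bias}, some neighbor \(j\) has \(\E[(a_i^*-a_j^*)x_i]=e_j-e_i\ge c_d\). So, for a small \(s>0\) that depends only on \(d,\gamma,\kappa\),
\[
\|a_i^*-a_j^*-sb^*_{ji}x_i\|\le\|a_i^*-a_j^*\|-c_d .
\]
In any equilibrium, let \(i\) send \(j\) a message drawn as if her signal were \((1+s)x_i\), leaving her other messages and her action unchanged. Then \(j\) plays \(a_j^*+sb^*_{ji}x_i+\delta_j'\), where \(\delta_j'\) is \(\delta_j\) evaluated at the altered signal and message. For small \(s\), the altered Gaussian law has a density of \(L^2\) norm at most \(C_d\). Interpolating between \(L^2\) and \(L^8\),
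\[
\|\delta_j'\|\le C_d\|\delta_j\|_4\le C_d\|\delta_j\|^{1/3}.
\]
The deviation is unprofitable, so \(c_d\le2\|\delta_i\|+\|\delta_j\|+\|\delta_j'\|\). Hence \(\|\delta_i\|^2+\|\delta_j\|^2\ge c_d\). By Lemma~\ref{lem:bench}(c), at most \(C_dn\lambda\) agents are exposed. Finally, \(\omega_i>0\) only if \(\bar N_i\) contains an exposed agent. Therefore \(\omega\le C_d\lambda\).
\end{proof}

\subsection*{Clubs and partitions}

The first lemma is an elementary argument of the kind used in correlation clustering \citep{bbc}.

\begin{lemma}\label{lem:clubs}
Let \(0<w\le c\). There are disjoint sets of agents, called clubs, such that for each club \(\mathcal C\) and all \(i,j\in\mathcal C\),
\[
D_{ij}\le Cwd,\qquad |\bar N_i\triangle\mathcal C|\le Cwd .
\]
The share of agents in no club is at most \(C\omega/w^2\). It is zero if \(\max_i\omega_i\le w\).
\end{lemma}

\begin{proof}
Call \(i\) good if \(\omega_i\le w\). Then \(\sum_{l\in\bar N_i}D_{il}\le Cwd^2\). If \(i,j\) are good and \(D_{ij}\le d/(2\kappa)\), then \(|\bar N_i\cap\bar N_j|\ge d/(2\kappa)\). Averaging \(D_{ij}\le D_{il}+D_{jl}\) over this intersection gives \(D_{ij}\le Cwd\). For small \(w\), the relation \(D_{ij}\le d/(2\kappa)\) is therefore an equivalence on good agents.

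Declare a class to be a club if one of its agents has at most \(wd\) neighbors who are not good. Every member \(i\) then has at most \(Cwd\) such neighbors. By Markov's inequality, she has at most \(Cwd\) good neighbors in other classes. Each \(j\in\mathcal C\setminus\bar N_i\) is linked to at least half of \(N_i\), so \(|\mathcal C\setminus\bar N_i|\,d_i/2\le\sum_{l\in N_i}D_{il}\le Cwd^2\).

A share at most \(\omega/w\) of agents is not good. A share at most \(\kappa\omega/w^2\) has more than \(wd\) neighbors who are not good. Everyone else is in a club.
\end{proof}

For cutoffs \(0=t_0<t_1<\dots<t_K<t_{K+1}=\infty\), let \(\xi_k\) and \(v_k\) be the mean and variance of a standard normal conditional on the cell \((t_{k-1},t_k)\).

\begin{lemma}\label{lem:part}
There is \(c_1>0\) with the following property. For all large \(K\) and all \(\alpha\in[-c_1K^{-2},c_1K^{-2}]^K\), there are cutoffs, continuous in \(\alpha\), such that
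\begin{equation}\label{eq:cut}
\xi_k+\xi_{k+1}=(2+\alpha_k)t_k\qquad(1\le k\le K).
\end{equation}
The expected within-cell variance is at most \(CK^{-2}\). Moreover, \(\xi_1\ge c/K\), \(\xi_{K+1}\le C\sqrt K\), and
\[
\xi_{k+1}-\xi_k\ge c/K,\qquad |v_{k+1}-v_k|\le(\xi_{k+1}-\xi_k)^2 .
\]
\end{lemma}

\begin{proof}
Put \(\Delta_k=t_k^2-t_{k-1}^2\), \(p_k=t_k-\xi_k\) and \(q_{k-1}=\xi_k-t_{k-1}\). Consider a finite cell with midpoint \(x\) and length \(\ell\). Then \(x-\xi_k=\E[Y\tanh(xY)]\ge0\), where \(Y\) has density proportional to \(e^{-y^2/2}\cosh(xy)\) on \([0,\ell/2]\). Removing the decreasing factor \(e^{-y^2/2}\) and using \(\coth y-1/y\le y/3\) gives \(x-\xi_k\le x\ell^2/12\). If \(\Delta_k=2x\ell\le5\), the density is comparable to a uniform one, and \(x-\xi_k\ge cx\ell^2\). Thus, for \(\Delta_k\le5\),
\begin{equation}\label{eq:ratio}
c\Delta_k\le\log(p_k/q_{k-1})\le2\operatorname{artanh}(\Delta_k/12)\le0.18\,\Delta_k .
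\end{equation}

Start from \(t_1\in[a/K,1]\), where \(a\) is a small constant. Then \(t_1/3\le q_0\le t_1/2\). Equation \eqref{eq:cut} reads \(q_k=p_k+\alpha_kt_k\), and it determines \(t_{k+1}\in(t_k,\infty]\) whenever a solution exists. If \(q_{k-1}\ge q_0\), then \(p_k\ge q_0\) and \(\Delta_k\ge2q_0t_k\), so \(|\alpha_k|t_k/p_k\le5c_1a^{-2}\Delta_k\). Choose \(c_1\) small relative to \(a^2\). By \eqref{eq:ratio} and induction, as long as all \(\Delta_k\le5\),
\begin{equation}\label{eq:grow}
c\Delta_k\le\log(q_k/q_{k-1})\le\Delta_k/5,
\qquad\text{and hence}\qquad
q_0e^{ct_k^2}\le q_k\le q_0e^{t_k^2/5}.
\end{equation}
At a first index \(k\le K\) with \(\Delta_k>5\), we would have \(q_kt_k\ge\Delta_k/4-c_1K^{-2}(5K+\Delta_k)>1\). Since \(\E[z-t\mid z>t]<1/t\) for a standard normal, no next cell would exist. So whenever \(t_{K+1}\) exists, \eqref{eq:grow} holds for all \(k\le K\), and \(t_K^2\le5K\). In that case \(t_k-t_{k-1}\ge q_{k-1}\ge q_k/e\), and
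\[
K\le\frac e{q_0}\sum_{k\le K}(t_k-t_{k-1})e^{-ct_k^2}\le\frac C{q_0}.
\]
Thus \(q_0\le C/K\), and the recursion fails for \(t_1=1\) when \(K\) is large.

For \(t_1=a/K\), as long as \(t_k\le1\) we have \(q_k\le a/K\). The next cell then exists and has length at most \(Ca/K\). For small \(a\), this gives \(t_{K+1}\le1\). The set of starting values with finite \(t_{K+1}\) is open. Increase \(t_1\) to its first boundary point. The first \(K\) cutoffs remain bounded and separated, so the limit solves the recursion. By openness it has \(t_{K+1}=\infty\).

The solution is unique. A cell mean increases with both endpoints. When both are multiplied by \(s>1\), it is multiplied by strictly less than \(s\), because \(e^{-s^2y^2/2}/e^{-y^2/2}\) is decreasing for \(y>0\). If two solutions had \(s=\max_kt_k'/t_k>1\), then \eqref{eq:cut} would give \(t_k'<st_k\) for all \(k\), a contradiction. Continuity follows from uniqueness and the bounds above.

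Finally, a nonnegative log-concave variable has variance at most its squared mean. Hence \(v_k\le q_{k-1}^2\) and, for \(k\le K\), \(v_k\le p_k^2\). By \eqref{eq:grow}, the expected variance is at most \(q_0^2\E_Qe^{2z^2/5}=\sqrt5\,q_0^2\). The other bounds follow from \(\xi_1=q_0\), \(\xi_{k+1}-\xi_k=p_k+q_k\), and \(\xi_{K+1}\le t_K+1\).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of (i)]
Fix a small \(w\) and take the clubs of Lemma~\ref{lem:clubs}. We construct, for \(d\ge d_0(w)\), an equilibrium with \(\lambda_{ij}\le Cw\) on every link inside a club. This suffices. Choose \(w\) to be the least power of \(1/2\) that is at least both \(\min\{\omega^{1/3},\max_i\omega_i\}\) and a small multiple of \(\eta\). Then all but a share \(Cw\) of links lie inside clubs, and only finitely many values of \(w\) occur. If this \(w\) is not small, babbling satisfies the bound.

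Let \(K=\lfloor c_2w^{-1/2}\rfloor\), where \(c_2\) is a small constant chosen in Step 4. Given \(w\), we choose a small \(\delta\), then \(Z\ge C\sqrt K\) with \(Q(|z|>Z)<\delta/2\), and then a large \(d\). Terms \(o(1)\) vanish as \(\delta\to0\) and \(d\to\infty\) with \(K\) fixed. Constants in \(O(\eps)\) may depend on \(K\) and \(Z\). Constants in \(O(w)\) depend only on \(\gamma\) and \(\kappa\).

\emph{Step 1: a fixed point.} A member \(i\) of club \(\mathcal C\) has audience \(J_i=N_i\cap\mathcal C\). She sends each \(j\in J_i\) a message in \(\{\pm1,\dots,\pm(K+1)\}\). All other links carry a constant message. Let \(\Sigma_i\) be the set of her randomized rules that are invariant under \((z,m)\mapsto(-z,-m)\). It is convex and weak\(^*\) compact, as in \citet{mw}.

For \(\alpha\) in the cube of Lemma~\ref{lem:part}, reflect the partition about zero. Let \(\sigma^\alpha\) be the rule that reports the cell of \(z\) to the whole audience. For \(\sigma\in\Sigma_i\), define
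\[
\operatorname{dist}(\sigma,\alpha)=\max_{j\in J_i}Q(m_j\ne\text{cell of }z),\qquad
\hat\sigma=\sigma^\alpha+\frac{\delta}{\max\{\delta,\operatorname{dist}(\sigma,\alpha)\}}(\sigma-\sigma^\alpha).
\]
Then \(\hat\sigma\) is continuous in \((\sigma,\alpha)\), and \(\operatorname{dist}(\hat\sigma,\alpha)\le\delta\). For small \(\delta\), each message on each club link has probability bounded below in terms of \(K\). So all point masses with \(|z|\le Z\) are admissible.

Given one pair \((\sigma,\alpha)\) per member, compute each member's \(\mathcal L(z,m)\) from the profile \(\hat\sigma\) and its induced actions. This function is jointly continuous in \(z\) and the profile. Indeed, each \(\E_\pi\theta\) is a function of one signal and finitely many messages, given recursively by ratios of Gaussian integrals with positive denominators. By induction it has at most linear growth in the signal, uniformly over these profiles, and it converges pointwise when the rules converge weak\(^*\). The tail of \eqref{eq:walk} is uniformly small in every \(L^p\).

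Write \(\mathbf k\) for sending \(k\) to the whole audience. Map each \(\sigma\) to the set of rules in \(\Sigma_i\) that use only minimizers of \(\mathcal L(z,\cdot)\), for almost every \(z\). This set is convex, and it is nonempty by symmetry. Map each \(\alpha_k\) to the projection onto \([-c_1K^{-2},c_1K^{-2}]\) of
\begin{equation}\label{eq:update}
\alpha_k-\big[\mathcal L(t_k,\mathbf{k+1})-\mathcal L(t_k,\mathbf k)\big].
\end{equation}
The correspondence has a closed graph, so the Kakutani--Fan--Glicksberg theorem gives a fixed point. It remains to show that \(\hat\sigma=\sigma\) there.

\emph{Step 2: the coefficients of the sender's problem.} Fix a member \(i\) of \(\mathcal C\). Work under \(P^0\), and put \(\mu=\mu_i^0\) and \(u=1-\|\mu\|^2\ge c\). For \(l\in\mathcal C\), we have \(\|h_{kl}-h_{ki}\|=o(1)\) for all but \(Cwd\) senders \(k\). Lemma~\ref{lem:gauss} and the formula for the norm of an additive variable give
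\[
\|\mu_l^0-\mu\|^2=O(w),\qquad \|\mu_l^0\|^2-\|\mu\|^2=O(w).
\]
Hence \(\langle\mu_l^0-\mu,\mu\rangle=O(w)\) and \(\|(1-\E_l^0)\mu\|=O(\sqrt w)\). Now use the identity \(\langle A-\E^0_lA,\mu\rangle=\langle(1-\E_l^0)A,(1-\E^0_l)\mu\rangle\) inductively. For walks in \(\mathcal C\), it yields
\[
\|\E^0_\pi\theta-\mu\|^2+|\langle\E^0_\pi\theta-\mu,\mu\rangle|\le C(r+1)^2w .
\]
A walk leaves \(\mathcal C\) with probability \(O(w)\) at each step. By \eqref{eq:walk}, for \(l\in\mathcal C\) and \(\pi\subseteq\mathcal C\),
\[
\langle a_l^0,\E_\pi^0\theta\rangle=1-u+O((r+1)^2w).
\]
Taking \(\pi=(l)\) gives \(U_l=u+O(w)\). By \eqref{eq:AB}, \(B_\pi=O((r+1)^2w)\) for walks in \(\mathcal C\). Also \(A_\pi=0\) for all walks, since under a global sign change \(a^0\) is odd and \(\chi\) is even.

For \(l\in J_i\), conditioning on \(m_l\) differs from conditioning on the cell by \(o(1)\), for functions with bounded fourth moment. For \(l\notin J_i\cup\{i\}\), \(\Pi_l\) is the mean. Walks from \(j\ne i\) that visit \(i\) have total weight \(O(1/d)\). Hence, for \(j\in J_i\),
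\[
f_j(k)=\Sw_j[\nu_{j_r}\mathbf 1\{\pi\subseteq J_i\}]\,\xi_k+o(1),\qquad W_j(k)=\nu_jv_k+o(1).
\]
We have \(\Sw_j[\nu_{j_r}]=U_j\), and walks leave \(J_i\) with probability \(O(w)\) per step. So there are numbers \(b_j=u+O(w)\) and \(\Gamma_j=O(w)\) such that
\[
f_j(k)=b_j\xi_k+o(1),\qquad G_j(k)=\text{constant}+\Gamma_jv_k+o(1).
\]

Let \(k<k'\) be adjacent messages, with cell means \(\xi<\xi'\), and put \(M=|z|+|\xi|+|\xi'|\). The lower bounds in Lemma~\ref{lem:part} allow us to absorb the \(o(1)\) terms. Using also \(|v_{k'}-v_k|\le(\xi'-\xi)^2\), substitution gives
\begin{align}
\Lambda_j(z,y,k')-\Lambda_j(z,y,k)
&=u^2(\xi'-\xi)\big[\xi+\xi'-2(z+y/u)+O(w)(M+|y|)\big],\label{eq:one}\\
\Lambda(z,\mathbf k')-\Lambda(z,\mathbf k)
&=\rho(1-\rho)u^2(\xi'-\xi)\big[\xi+\xi'-2z+O(w)M\big].\label{eq:all}
\end{align}
The left side of \eqref{eq:all} is affine in \(z\), with slope at most \(-c/K\).

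\emph{Step 3: optimal reports are consistent.} Let \(|z|\le Z\). Suppose that an optimal vector has lowest message \(k_1\) and highest message \(k_2>k_1\). Let \(y\) be its minimizer, and put \(\hat z=z+y/u\) and \(E=w(|z|+\sqrt K)\).

The sender does not gain by raising one report from \(k_1\), or by lowering one from \(k_2\). By Lemma~\ref{lem:sender}(b) and \eqref{eq:one}, \(\hat z\) is then within \(CE\) of two midpoints between adjacent cell means: the one just above \(\xi_{k_1}\) and the one just below \(\xi_{k_2}\). Since \(\hat z=(1-\rho)z+O(w|z|+\sqrt K)\), this forces \(|z|\le C\sqrt K\). Hence \(E\le CK^{-3/2}\). Distinct midpoints are at least \(c/K\) apart, so \(k_1\) and \(k_2\) are adjacent.

Now send the less frequent of these two messages to the whole audience. Put \(\Delta=\xi_{k_2}-\xi_{k_1}\ge c/K\). At the old \(y\), the objective defining \(\Lambda\) rises by at most \(C\Delta E\), by \eqref{eq:one}. At least half of the reports move in the same direction, so the minimizer moves by at least \(c\Delta\). The objective is quadratic in \(y\) with leading coefficient one, so reoptimizing saves at least \(c\Delta^2\). For small \(w\), the net saving is at least \(cK^{-2}\). This contradicts Lemma~\ref{lem:sender}(a) for large \(d\). Thus every type with \(|z|\le Z\) sends one message to her whole audience.

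\emph{Step 4: the cutoffs are optimal.} By \eqref{eq:cut}, the bracket in \eqref{eq:all} at \(z=t_k\) equals \(t_k(\alpha_k+O(w))\). Choose \(c_2\) so that \(c_1K^{-2}\) is at least twice the bound on this \(O(w)\) term. At either endpoint of the interval for \(\alpha_k\), the bracket in \eqref{eq:update} then has the sign of \(\alpha_k\). The fixed point is therefore interior, and that bracket is zero. By symmetry, the types \(-t_k\) and \(0\) are also exactly indifferent between their adjacent messages.

It follows that the affine function in \eqref{eq:all} vanishes within \(O(\eps)\) of the corresponding cutoff. Every type with \(|z|\le Z\) that is not within \(O(\eps)\) of a cutoff thus reports her own cell to the whole audience. Hence \(\operatorname{dist}(\sigma,\alpha)\le\delta/2+O(\eps)<\delta\), and \(\hat\sigma=\sigma\).

The message rules are therefore exact best responses to the actions they induce. Modify them on null sets so that every type optimizes. Let receivers read any unused message as a fixed used one, and let each agent best respond after her own deviations. This is a Perfect Bayesian equilibrium. By Lemma~\ref{lem:part} and \eqref{eq:lamQ}, each link inside a club has \(\lambda_{ij}\le CK^{-2}+o(1)\le Cw\).
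\end{proof}

\begin{proof}[Proof of (ii)]
Every network has a babbling equilibrium, and every clique has a truthful one \citep[Propositions 1 and 3]{pin}. Use the truthful equilibrium on clique components and babbling on the others. Each agent in a babbling component has \(\omega_i\ge1/(2\kappa^2d^2)\). Hence \(\lambda\le2\kappa^2d^2\omega\).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:char}}

\begin{proof}
Every subsequence has a further subsequence along which \(d\) is constant or \(d\to\infty\). Theorems~\ref{thm:lower} and \ref{thm:upper} show that (a) and (b) are equivalent in both cases.

Suppose that (b) holds. If \(\omega=0\), no change is needed. Otherwise apply Lemma~\ref{lem:clubs} with \(w=\omega^{1/3}\). Completing each club and deleting all other links changes at most \(Cwnd\le Cw|g|\) links. This gives (c).

Suppose that (c) holds. The sum \(\sum_{ij\in g}D_{ij}\) is twice the number of triples of agents that span exactly two links. Each such triple must contain a changed pair, and each pair lies in at most \(2\kappa d\) such triples. The sum is therefore \(o(nd^2)\), which gives (b).
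\end{proof}

\end{document}
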